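# Hidden Boundary Conditions in Operator World Models: What Offline Reinforcement Learning Computes at the Edge of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline datasets often cover a bounded region of the state space, and a diffusion can leave that region. Kernel world models nevertheless return a value function, although no boundary condition is specified. We determine the condition they impose. For the O-CTRL algorithm of Hoischen et al. with a Matérn-$\nu$ kernel, in any dimension and on any bounded Lipschitz data domain, we prove that the learned Hamilton–Jacobi–Bellman (HJB) flow converges almost surely to the solution of a transmission problem. On an interval, the hidden condition is $(\kappa+\partial_n)^{\nu+1/2}V=0$, where $\kappa$ is the inverse length scale. The same problem determines the unstable eigenvalues of the learned model. For $\nu>2$, the condition corresponds to no Markov process: rewards bounded by one can receive arbitrarily large learned values. In this range, an arbitrarily small time change of any smooth system makes the learned flow unstable at any given discount, even as the generator error vanishes. Short length scales restore stable policy evaluation and recover the process stopped at the edge of the data.

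**Index Terms.** Boundary Conditions, Kernel Methods, Offline Reinforcement Learning, Stochastic Optimal Control.

## I. INTRODUCTION

Vehicles, robots and industrial plants are recorded within an operating envelope, and noise can drive them out of it. A value function computed from such records therefore rests on some assumption about what happens after the exit. Numerical optimal control makes this assumption explicit as a boundary condition for the HJB equation.

Operator world models appear to avoid the choice. The O-CTRL algorithm [1] fits the generator of a controlled diffusion by kernel ridge regression in a Reproducing Kernel Hilbert Space (RKHS). It then integrates the learned HJB equation until it is stationary. Nothing in this procedure refers to a boundary. Yet the HJB equation has infinitely many solutions on the data domain, and a small generator error cannot distinguish among them. Which one does the algorithm select?

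We show that the kernel makes the selection, through a condition that also decides whether the algorithm is stable.

**Contributions.**

1. We identify the large-sample limit of the nonlinear O-CTRL flow. It is independent of the sampling density and the regularization schedule, and we assume no bound on the learned iterates.
2. We prove convergence of the learned spectrum in the right half-plane. This gives a stability criterion in terms of the system, the kernel and the data domain.
3. For every $\nu>2$, we show that uniformly small reward changes can move the learned value arbitrarily far, and that systems with unstable learned flows are dense. We also identify two regimes in which the boundary is Markovian.

**Organization of the paper.** Section II reviews related work and Section III fixes the setting. Section IV introduces the transmission problem. Section V states the limit theorems, and Section VI derives their consequences. Section VII solves two examples. The longer proofs are in the appendix.

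## II. LITERATURE REVIEW

### A. CONTINUOUS-TIME RL AND OPERATOR WORLD MODELS

Kernel generator models for control were introduced by Bevanda et al. [2]. Hoischen et al. [1] extend them to generic state–action data and bound the value error by the generator error, assuming bounded iterates and a regularity framework discussed in Remark VI.3. They list the stability of the learned flow among their open questions.

Off-policy divergence is classical in discrete-time reinforcement learning (RL) [3]. In continuous time, Mou [4] uses ellipticity to obtain guarantees for a different algorithm, from trajectories on the whole state space. Yao et al. [5] prove stability of a finite-feature Galerkin method at large discounts. In discrete time, Pratticò et al. [6] note that kernel transition models predict zero far from the data, and add a sink state.

### B. KERNEL APPROXIMATION

Schaback [7] and Karvonen, Santin and Wenzel [8] show that kernels carry hidden boundary conditions that govern the *rate* of interpolation. Here such a condition determines the *limit*. Hangelbroek, Rieger and Wright [9] study spectra of kernel differentiation matrices on manifolds as Galerkin problems in high-order Sobolev spaces. We use the same viewpoint, in the presence of a boundary, random actions, a ridge penalty and a nonlinear equation.

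### C. IMPLICIT BOUNDARY CONDITIONS

The closest analogue is due to Griffiths [10] and Renardy [11]. They show that a finite element method with no outflow condition effectively imposes a condition on a high derivative. Diffusion maps select the Neumann condition [12], and repeated projection of a Schrödinger evolution onto a region selects the Dirichlet condition [13]. To our knowledge, the condition selected by kernel generator regression has not been identified.

## III. PRELIMINARIES

**Notation.** States lie in $\mathbb R^d$ and actions in $\mathbb R^m$. The data domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz. Fix $\kappa>0$ and $\nu>1$, and set
$$s=\nu+d/2,\qquad \Lambda=(1-\kappa^{-2}\Delta)^{1/2}.$$
The space $H^\tau=H^\tau(\mathbb R^d)$ has norm $\|h\|_\tau=\|\Lambda^\tau h\|_{L^2}$, and $H^\tau(\Omega)$ has the quotient norm $\|\cdot\|_{\tau,\Omega}$.

The reproducing kernel of $H^s$ is $k(\cdot,y)=\Lambda^{-2s}\delta_y$. This is the Matérn-$\nu$ kernel, up to a constant that can be absorbed into the ridge parameter. The inner product $\langle\cdot,\cdot\rangle_s$ extends to a pairing of $H^{s-1}$ with $H^{s+1}$. Since $\nu>1$,
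$$k(\cdot,y)\in H^{s+1},\qquad \langle g,k(\cdot,y)\rangle_s=g(y)\quad\text{for } g\in H^{s-1}.\tag{1}$$
Spaces are complexified in spectral statements. Constants $c,C>0$ do not depend on the sample size.

### A. CONTROLLED DIFFUSIONS

Consider $dX_t=(f(X_t)+G(X_t)a_t)\,dt+\Sigma(X_t)\,dW_t$, with discount $\rho>0$, state reward $r$ and action penalty $c_a$. Put $Q=\frac12\Sigma\Sigma^\top$ and
$$\mathcal Ah=f\cdot\nabla h+\operatorname{Tr}(Q\nabla^2h),\qquad \mathcal Bh=G^\top\nabla h,\qquad \mathcal L_{\boldsymbol\pi}=\mathcal A+\boldsymbol\pi\cdot\mathcal B .$$
Let $\mathcal D(\lambda,x)=\max_a\{a\cdot\lambda-c_a(x,a)\}$, the maximum being over admissible actions. The HJB operator is
$$\mathcal T(V)=-\rho V+\mathcal AV+r+\mathcal D(\mathcal BV,\cdot).$$

**Assumption III.1 (Dynamics and reward).** The functions $f,G,\Sigma,r,\mathcal D$ are smooth, and $Q$ is positive definite on $\overline\Omega$.

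This includes quadratic penalties and smoothed action constraints. It also includes *policy evaluation*, where $\mathcal D(\lambda,x)=\boldsymbol\pi(x)\cdot\lambda$ for a smooth policy $\boldsymbol\pi$ whose penalty is absorbed into $r$.

The algorithm sees the coefficients only on $\Omega$. In the proofs we modify them away from $\overline\Omega$ so that $f,G,r,Q-I$ have compact support and $Q\succeq\epsilon_0I$ for some $\epsilon_0>0$.

### B. THE WORLD MODEL

**Assumption III.2 (Data).** The pairs $(x_i,a_i)$, $i\ge1$, are i.i.d. The states have a density $p$ that is zero outside $\Omega$ and is bounded above and away from zero on $\Omega$. The actions are bounded, with $\mathbb E[a\mid x]=0$ and $\mathbb E[aa^\top\mid x]\succeq cI$. The drift, diffusion and reward are observed exactly at the samples. With $N$ samples, the ridge parameter satisfies $\gamma\to0$ and $N\gamma\ge c$.

All regularization schedules in the rate theory of [1] satisfy the last condition.

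Let $\mathcal X_N=\operatorname{span}\{k(\cdot,x_i)\}_{i\le N}$ and
$$\mathbf K_\gamma=[k(x_i,x_j)(1+a_i\cdot a_j)]_{ij}+N\gamma I.$$
Define $Sg\in\mathcal X_N$ and $Eh\in\mathcal X_N$ by the coefficient vectors $\mathbf K_\gamma^{-1}[g(x_i)]_i$ and $\mathbf K_\gamma^{-1}[a_i\cdot\mathcal Bh(x_i)]_i$, respectively. Let $J\sum_iv_ik(\cdot,x_i)=\sum_iv_ia_ik(\cdot,x_i)$. The world model of [1, Algorithm 1] is
$$\widehat A=S\mathcal A+E,\qquad \widehat B=J\widehat A,$$
and its HJB flow on $\mathcal X_N$ is
$$\partial_t\widehat V=\widehat{\mathcal T}(\widehat V):=-\rho\widehat V+\widehat A\widehat V+S\big[r+\mathcal D(\widehat B\widehat V,\cdot)\big],\qquad \widehat V(0)=0.\tag{2}$$
O-CTRL discretizes (2) in time by a scheme with the same stationary points. We study the flow itself.

The learned policy at $\phi\in\mathcal X_N$ is $\widehat{\boldsymbol\pi}[\phi]=\nabla_\lambda\mathcal D(\widehat B\phi,\cdot)$. The Jacobian of $\widehat{\mathcal T}$ at $\phi$ is $\widehat L_{\widehat{\boldsymbol\pi}[\phi]}-\rho$, where
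$$\widehat L_{\boldsymbol\pi}=\widehat A+S(\boldsymbol\pi\cdot\widehat B).$$

### C. PROBLEM STATEMENT

Data on $\Omega$ do not in general determine the optimal value $V^\star$ on $\mathbb R^d$, so some error is unavoidable. We ask what the algorithm does in place of the missing information.

- **(Q1) Limit:** Which problem does (2) solve as $N\to\infty$?
- **(Q2) Stability:** When is (2) stable for large $N$?
- **(Q3) Meaning:** Is the limit the value of a process with some behavior at $\partial\Omega$?

## IV. THE VARIATIONAL PERSPECTIVE

### A. THE TRANSMISSION PROBLEM

Define
$$\mathcal Y=\{V\in H^{s}:\Lambda^{2s}V=0\text{ outside }\overline\Omega\},\qquad \mathcal X=\mathcal Y\cap H^{s+1},$$
with the norms of $H^s$ and $H^{s+1}$. Note that $\mathcal X_N\subset\mathcal X$.

For every real $\tau$, $C_c^\infty(\Omega)$ is dense among the elements of $H^\tau$ supported in $\overline\Omega$ [14, Theorem 3.29]. Hence the space of smooth functions
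$$\mathcal X_{\rm sm}=\Lambda^{-2s}C_c^\infty(\Omega)$$
is dense in both $\mathcal X$ and $\mathcal Y$. Since $\langle g,\Lambda^{-2s}w\rangle_s=\int g\bar w$, a function annihilates these spaces exactly when it vanishes on $\Omega$.

Restriction therefore identifies $\mathcal Y$ isometrically with $H^s(\Omega)$, and $\mathcal X'$ with $H^{s-1}(\Omega)$. In particular,
$$|\langle g,\phi\rangle_s|\le\|g\|_{s-1,\Omega}\|\phi\|_{s+1}\qquad(\phi\in\mathcal X).\tag{3}$$
The embedding $\mathcal X\subset\mathcal Y$ is compact by Rellich's theorem.

The *transmission problem* is
$$\boxed{\ \partial_tV=\mathcal T(V)\ \text{in }\Omega,\qquad \Lambda^{2s}V=0\ \text{outside }\overline\Omega,\qquad V(t)\in H^{s+1}(\mathbb R^d)\ }\tag{4}$$
with $V(0)=0$. Solutions are understood in
$$\mathcal W_T=L^2(0,T;\mathcal X)\cap H^1(0,T;\mathcal X')\subset C([0,T];\mathcal Y).$$

The exterior equation says that $V$ is the minimum-norm extension of $V|_\Omega$. The last requirement is the hidden boundary condition: this extension must be one derivative smoother than the RKHS demands.

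We write $\operatorname{sp}_\Omega(\boldsymbol\pi)$ for the set of $z\in\mathbb C$ such that $\mathcal L_{\boldsymbol\pi}V=zV$ in $\Omega$ for some nonzero $V\in\mathcal X$.

**Proposition IV.1 (Intervals).** *Let $\Omega=(x_-,x_+)$, let $s=\nu+\frac12$ be an integer, and write $\partial_n=\pm d/dx$ at $x_\pm$. The restrictions of $\mathcal X$ to $\Omega$ are exactly the functions $V\in H^{s+1}(\Omega)$ with*
$$(\kappa+\partial_n)^sV=0\quad\text{at }x_\pm.\tag{5}$$

*Proof.* On each exterior half-line, the square-integrable solutions of $\Lambda^{2s}V=0$ are the solutions of $(\kappa+\partial_n)^sV=0$. Since $H^{s+1}\subset C^s$, every $V\in\mathcal X$ satisfies (5).

Conversely, extend $V$ by the solution of $(\kappa+\partial_n)^sV=0$ that matches its derivatives of order below $s$. By (5), the derivatives of order $s$ also match, so the extension lies in $H^{s+1}$. ∎

### B. GALERKIN STRUCTURE OF THE WORLD MODEL

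For $\phi,\psi\in\mathcal X_N$ with coefficient vectors $\boldsymbol\phi,\boldsymbol\psi$, put
$$(\phi,\psi)_N=\boldsymbol\psi^*\mathbf K_\gamma\boldsymbol\phi=\langle\phi,\psi\rangle_s+q_N(\phi,\psi),\qquad q_N(\phi,\psi)=\langle J\phi,J\psi\rangle_s+N\gamma\,\boldsymbol\psi^*\boldsymbol\phi .$$
Write $|\phi|_N$ for the associated norm. By (1),
$$(Sg,\phi)_N=\langle g,\phi\rangle_s,\qquad (Eh,\phi)_N=\langle\mathcal Bh,J\phi\rangle_s,\qquad |Eh|_N\le C\|h\|_{s+1}.\tag{6}$$
Thus (2) is a perturbed Galerkin method in the RKHS inner product. The next lemma controls the perturbations.

**Lemma IV.2 (Consistency).** *Almost surely, the following hold.*

*(a) There are $\varepsilon_N\to0$ such that*
$$\|Eh\|_{s+1}+\|(\widehat B-\mathcal B)h\|_{s-1,\Omega}\le\varepsilon_N\|h\|_{s+1}\qquad(h\in H^{s+1}).$$

*(b) There are linear maps $\Pi_N:\mathcal X\to\mathcal X_N$ such that, uniformly for $\phi$ in compact subsets of $\mathcal X$,*
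$$\|\Pi_N\phi-\phi\|_{s+1}^2+q_N(\Pi_N\phi,\Pi_N\phi)\to0 .$$

*(c) If $\nu>2$, then $\widehat A-\mathcal A$ and $\widehat B-\mathcal B$ tend to zero in operator norm from $H^s$ to $L^2(\Omega)$.*

Part (c) says that the generator error used in [1] vanishes.

**Lemma IV.3 (Energy inequality).** *For each $P$ there is $\omega(P)\ge0$ such that, whenever $\|\boldsymbol\pi\|_{s-1,\Omega}\le P$,*
$$\operatorname{Re}\langle\mathcal L_{\boldsymbol\pi}\phi,\phi\rangle_s\le-c\|\phi\|_{s+1}^2+\omega(P)\|\phi\|_s^2\qquad(\phi\in\mathcal X).\tag{7}$$
*Almost surely, for large $N$ and all such $\boldsymbol\pi$,*
$$\operatorname{Re}(\widehat L_{\boldsymbol\pi}\phi,\phi)_N\le-c\|\phi\|_{s+1}^2+\omega(P)|\phi|_N^2\qquad(\phi\in\mathcal X_N).\tag{8}$$

This lemma explains why the limit space is $\mathcal X$. On an interval, kernel expansions satisfy (5) and all its normal derivatives, and limits in the RKHS norm retain none of these conditions. Ellipticity controls one more derivative, so exactly one condition survives.

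By (7) and the compact embedding, $\mathcal L_{\boldsymbol\pi}$ with form domain $\mathcal X$ generates an analytic semigroup on $\mathcal Y$ and has compact resolvent. Its spectrum is $\operatorname{sp}_\Omega(\boldsymbol\pi)$, which has finitely many points in each right half-plane.

## V. THE LARGE-SAMPLE LIMIT

Assumptions III.1 and III.2 are in force from now on. We say that (4) *settles at* $V^\infty\in\mathcal X$ if:

- its solution is global and converges to $V^\infty$ in $H^s$;
- $\mathcal T(V^\infty)=0$ in $\Omega$;
- $\operatorname{sp}_\Omega(\boldsymbol\pi^\infty)\subset\{\operatorname{Re}z<\rho\}$, where $\boldsymbol\pi^\infty=\nabla_\lambda\mathcal D(\mathcal BV^\infty,\cdot)$.

For policy evaluation, the spectral condition alone suffices. Indeed, the equation is then linear, and the growth bound of an analytic semigroup equals its spectral bound.

**Theorem V.1 (Limit of the learned flow).** *Problem (4) has a unique maximal solution $V$, defined on an interval $[0,T_{\max})$. The following hold almost surely.*

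*(i) For every $T<T_{\max}$, the flow (2) exists on $[0,T]$ for large $N$, and*
$$\sup_{t\le T}\|\widehat V(t)-V(t)\|_s\to0 .$$

*(ii) If (4) settles at $V^\infty$, the convergence is uniform over $t\ge0$. There are $C,\beta>0$ such that, for large $N$, the flow (2) has a stationary point $\widehat V^\star$ with*
$$\|\widehat V(t)-\widehat V^\star\|_{s+1}\le Ce^{-\beta t}.$$
*Moreover, $\widehat V^\star\to V^\infty$ in $H^s$, and $\widehat{\boldsymbol\pi}[\widehat V^\star]\to\boldsymbol\pi^\infty$ uniformly on $\overline\Omega$.*

*(iii) Problem (4) settles whenever $\rho$ exceeds a deterministic threshold.*

*Proof sketch.* Applying (8) to $\partial_t\widehat V$ bounds the learned flow in $H^{s+1}$ on finite horizons. Lemma IV.2 turns $V$ into an approximate solution of (2), and (8) compares the two. For long times, a uniform resolvent bound gives exponential decay of $\partial_t\widehat V$. The full proof is in Appendix B.

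This answers (Q1). Neither $p$, nor the action distribution, nor $\gamma$ appears in (4). The next theorem answers (Q2).

**Theorem V.2 (Limit of the learned spectrum).** *Let $\boldsymbol\pi\in H^{s-1}(\Omega)^m$. The following hold almost surely.*

*(i) If $\alpha>0$ and $F\subset\{\operatorname{Re}z\ge\alpha\}$ is closed and disjoint from $\operatorname{sp}_\Omega(\boldsymbol\pi)$, then $\widehat L_{\boldsymbol\pi}$ has no eigenvalue in $F$ for large $N$.*

*(ii) Every $z\in\operatorname{sp}_\Omega(\boldsymbol\pi)$ with $\operatorname{Re}z>0$ is a limit of eigenvalues of $\widehat L_{\boldsymbol\pi}$.*

Thus $\widehat L_{\boldsymbol\pi}-\rho$ is eventually stable if $\rho>\sup\operatorname{Re}\operatorname{sp}_\Omega(\boldsymbol\pi)$, and eventually unstable if the reverse strict inequality holds.

**Remark V.3 (Where the error enters).** Suppose $V^\star\in C^2(\overline\Omega)$ solves the HJB equation. Then $e=V^\infty-V^\star$ satisfies $\mathcal L_{\bar{\boldsymbol\pi}}e=\rho e$ in $\Omega$, where $\bar{\boldsymbol\pi}$ averages $\nabla_\lambda\mathcal D$ along the segment between the two costates. Itô's formula gives $e(x)=\mathbb E_x[\exp(-\rho\tau)\,e(X_\tau)]$, with $\tau$ the exit time under $\bar{\boldsymbol\pi}$. In the stable case, the boundary error is therefore attenuated at states from which exits are rare.

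## VI. PROPERTIES OF THE HIDDEN BOUNDARY

### A. SMOOTH KERNELS

In this subsection let $\nu>2$, which is the Matérn range proposed in [1]. Fix an integer $0\le j<\nu-2$. Then $H^s(\Omega)\subset C^{j+2}(\overline\Omega)$. Since $\mathcal X_{\rm sm}$ is dense in $H^s(\Omega)$, any smooth function can be made to satisfy the hidden condition by a change that is small in $C^{j+2}(\overline\Omega)$. This has two consequences.

For $R>0$, let $\omega_R=\omega(P_R)$, where $P_R$ bounds $\|\nabla_\lambda\mathcal D(\mathcal Bh,\cdot)\|_{s-1,\Omega}$ over $\|h\|_s\le R$. This constant does not depend on $r$ or $\rho$.

**Theorem VI.1 (Arbitrary boundary values).** *Let $\Psi\in C^\infty(\overline\Omega)$ solve $\mathcal T(\Psi)=0$ in $\Omega$, with any boundary values. Assume one of the following:*

*(a) $\|\Psi\|_{s,\Omega}<R/2$ and $\rho>\omega_R$ for some $R$;*

*(b) the task is policy evaluation and $\operatorname{sp}_\Omega(\boldsymbol\pi)\subset\{\operatorname{Re}z<\rho\}$.*

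*Then for every $\eta>0$ there is a smooth reward $\tilde r$ with $\|\tilde r-r\|_{C^j(\overline\Omega)}<\eta$ for which, almost surely,*
$$\lim_{N\to\infty}\|\widehat V^\star-\Psi\|_{s,\Omega}<\eta.$$
*In case (b), for every $M$ there is a smooth reward with $|\tilde r|\le1$ on $\overline\Omega$ whose learned value eventually exceeds $M$ on all of $\Omega$.*

A process collecting a reward bounded by one has value at most $1/\rho$. The answer to (Q3) is therefore negative: no rule of reflection, absorption, sticking or jumping at $\partial\Omega$ reproduces the limit.

**Theorem VI.2 (Unstable systems are dense).** *Let $\boldsymbol\pi$ be a smooth policy and let $z,\eta>0$. There is a smooth positive function $\theta$ with $\|\theta-1\|_{C^j(\overline\Omega)}<\eta$ and the following property. For the time-changed system $(\theta f,\theta G,\sqrt\theta\,\Sigma)$, the operator $\widehat L_{\boldsymbol\pi}$ almost surely has an eigenvalue converging to $z$.*

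*Proof.* Solve $\mathcal L_{\boldsymbol\pi}u=zu$ on an open ball containing $\overline\Omega$, with boundary value one. The solution is smooth, and it is positive by the strong maximum principle.

Choose real $\tilde u\in\mathcal X_{\rm sm}$ close to $u$ in $H^s(\Omega)$, and set
$$\theta=z\tilde u/\mathcal L_{\boldsymbol\pi}\tilde u .$$
This function is smooth and positive near $\overline\Omega$, and tends to one in $C^j(\overline\Omega)$ as $\tilde u\to u$. Extend it by cutting off $\theta-1$. The time-changed generator is $\theta\mathcal L_{\boldsymbol\pi}$, and $\theta\mathcal L_{\boldsymbol\pi}\tilde u=z\tilde u$ in $\Omega$. Apply Theorem V.2(ii). ∎

The time-changed process follows the same paths as the original at nearly the same speed. Yet if $z>\rho$, its learned policy evaluation diverges for almost every vector of sampled rewards. The threshold in Theorem V.1(iii) must consequently depend on higher derivatives of the coefficients.

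**Remark VI.3 (Relation to the guarantees of [1]).** Take a quadratic action penalty and $r=0$. Then $V^\star=0$ and $\widehat V\equiv0$, so the iterates are bounded. The generator error vanishes by Lemma IV.2(c). Nevertheless, for the systems of Theorem VI.2 with $\boldsymbol\pi=0$ and $z>\rho$, the Jacobian $\widehat A-\rho$ is eventually unstable.

A small generator error and bounded iterates therefore do not by themselves give the stability margin of [1, Section VII]. The proof there also invokes a sectorial realization and a graph estimate on the support of the data. On a bounded domain these presuppose a boundary condition, which the learned functions need not satisfy.

### B. SHORT LENGTH SCALES

Formally, (5) becomes $V=0$ as $\kappa\to\infty$. For policy evaluation this holds in every dimension and for every $\nu>1$.

**Proposition VI.4 (Dirichlet limit).** *Consider policy evaluation with any $\rho>0$. For all sufficiently large $\kappa$, problem (4) settles at some $V^\infty_\kappa$. As $\kappa\to\infty$, $V_\kappa^\infty$ converges in $L^2(\Omega)$ to the solution $V_D\in H_0^1(\Omega)$ of $(\rho-\mathcal L_{\boldsymbol\pi})V_D=r$.*

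The function $V_D$ is the expected discounted reward collected before the first exit from $\Omega$. In this limit the world model is pessimistic when rewards are nonnegative and optimistic when they are nonpositive. In particular, a constant shift of the reward changes the learned value by a nonconstant function.

## VII. EXAMPLES

Both examples use $dX_t=(f(X_t)+a_t)\,dt+\sqrt{2\epsilon}\,dW_t$ and evaluate the zero policy.

### A. BROWNIAN MOTION

Let $f=0$, $r=1$ and $\Omega=(-b,b)$, and let $s$ be an integer. Splitting into even and odd functions, a nonzero eigenvalue $z=\epsilon\mu^2$ requires
$$(\kappa+\mu)^se^{\mu b}=\pm(\kappa-\mu)^se^{-\mu b}.$$
Comparing moduli excludes $\operatorname{Re}\mu>0$, so (4) settles for every $\rho>0$. The true value is $1/\rho$, whereas O-CTRL converges to
$$V^\infty(x)=\frac1\rho\left(1-\frac{2\kappa^s\cosh\mu x}{(\kappa+\mu)^se^{\mu b}+(\kappa-\mu)^se^{-\mu b}}\right),\qquad \mu=\sqrt{\rho/\epsilon}.$$

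### B. OVERDAMPED PENDULUM

Let $f(x)=-\sin x$ and $\Omega=(-\pi,\pi)$, with the angle as the kernel input. The data cover every angle, so the value of a periodic reward is identifiable.

**Matérn-5/2 is unstable.** Suppose $\tau=\kappa\sqrt\epsilon<1/2$. For $z\ge0$, let $u_z$ be the odd solution of $\mathcal Au=zu$ with $u'(0)=1$. It satisfies
$$(e^{\cos x/\epsilon}u_z')'=\epsilon^{-1}ze^{\cos x/\epsilon}u_z,$$
so $e^{\cos x/\epsilon}u_z'$ is positive and nondecreasing on $[0,\pi]$. Using $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$,
$$0<h_z:=\frac{u_z(\pi)}{u_z'(\pi)}\le\int_0^\pi e^{-(1-\cos y)/\epsilon}dy\le\sqrt{\pi^3\epsilon/8}<2\sqrt\epsilon .$$
At $x=\pi$, the equation and its derivative give $\epsilon u_z''=zu_z$ and $\epsilon u_z'''=(z-1)u_z'$. At either endpoint, condition (5) with $s=3$ becomes
$$z-1+3\tau^2+\kappa h_z(3z+\tau^2)=0 .$$
The left side is positive at $z=1$. By the bound on $h_z$, it is negative at
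$$z_1=\frac{(1+\tau)^2(1-2\tau)}{1+6\tau}.$$
Hence there is an eigenvalue in $(z_1,1)$. For $\epsilon=0.01$ and $\kappa=1$, the learned flow is eventually unstable at every discount $\rho\le0.605$.

**Matérn-3/2 is stable.** For $s=2$, condition (5) reads
$$\mathcal AV+2\epsilon\kappa\,\partial_nV+\epsilon\kappa^2V=0 .$$
This is Feller's condition for a sticky reflecting boundary with killing [15].

Normalize an eigenfunction so that $V(x_0)=\max_{\overline\Omega}|V|=1$, and let $u=\operatorname{Re}V$. Then $\operatorname{Re}z=\mathcal Au(x_0)$, which is nonpositive at an interior maximum. At a boundary maximum $\partial_nu\ge0$, so it is negative by Feller's condition. With the same data, the rougher kernel is thus eventually stable at every discount.

## VIII. CONCLUSION

A Matérn world model trained on a bounded region solves the HJB equation with a boundary condition supplied by its kernel. We identified this condition and showed that it determines both the learned value and the stability of the learned flow. For smooth kernels the condition is not Markovian, and its effects persist however accurately the generator is learned.

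**Limitations and Open Questions**

*Data.* We assume exact drift measurements, centered actions, and a density bounded below up to the edge. Densities that vanish gradually are not covered.

*Analysis.* The convergence is almost sure, without a rate. Proposition VI.4 treats a fixed policy and takes $N\to\infty$ before $\kappa\to\infty$.

*Representations.* Gaussian kernels, used in the experiments of [1], are outside our analysis. Their translates centered in any open set span the whole RKHS, so a different mechanism must select the limit.

## APPENDIX

We use the following standard facts. For $\sigma>d/2$, the space $H^\sigma(\Omega)$ is an algebra, and $\lambda\mapsto\Phi(\lambda(\cdot),\cdot)$ is Lipschitz on its bounded sets whenever $\Phi$ is smooth [16, Chapters 4–5]. The space $C^1([0,T];\mathcal X)$ is dense in $\mathcal W_T$. Under (7), the linear equation with initial value in $\mathcal Y$ and forcing in $L^2(0,T;\mathcal X')$ has a unique solution in $\mathcal W_T$, depending continuously on these data [17, Chapters 1 and 3].

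### A. WORLD-MODEL ESTIMATES

*Proof of Lemma IV.2.* It suffices to treat real functions and large $N$. Put $\sigma=s-1>d/2$ and $\ell=\gamma^{1/(2s)}\le1$. For $F=(F_0,F_1)$ with values in $\mathbb R\times\mathbb R^m$, write
$$F^a=F_0(x)+a\cdot F_1(x),\qquad [F]_\tau^2=\|F\|_{L^2(\Omega)}^2+\ell^{2\tau}\|F\|_{\tau,\Omega}^2 .$$
The interpolation inequalities on a Lipschitz domain give
$$\|F\|_{L^\infty(\Omega)}\le C\ell^{-d/2}[F]_\sigma,\qquad [F]_\sigma\le C[F]_s .$$
By Assumption III.2, $\mathbb E|F^a|^2$ is comparable to $\|F\|_{L^2(\Omega)}^2$. Let $\mathbb E_N$ denote the sample average.

**Concentration.** Let $\zeta$ represent the functional $F\mapsto F^a$ in the Hilbert norm $[\cdot]_\sigma$. Then $[\zeta]_\sigma^2\le L:=C\ell^{-d}$. The covariance $\mathsf C=\mathbb E\,\zeta\otimes\zeta$ satisfies $\operatorname{Tr}\mathsf C\le L$ and $c\le\|\mathsf C\|\le C$, the lower bound following from constant $F$.

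We use the intrinsic Bernstein inequality [18, Theorem 7.7.1], which extends to Hilbert spaces by finite-dimensional projection as in [19]. Let $Z_i$ be independent, centered and self-adjoint, with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq\mathsf V$. Then, for $u\ge\|\mathsf V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le8\frac{\operatorname{Tr}\mathsf V}{\|\mathsf V\|}\exp\Big(\frac{-u^2/2}{\|\mathsf V\|+Lu/3}\Big).$$
Take $Z_i=\zeta_i\otimes\zeta_i-\mathsf C$, $\mathsf V=NL\mathsf C$ and $u=N\vartheta_N$, where $\vartheta_N=C'(\log N/(N\ell^d))^{1/2}$. Since $N\gamma\ge c$ and $2s>d+2$, we have $\vartheta_N/\ell\to0$. For large $C'$ the probabilities are summable. Almost surely, for large $N$ and all $F,F'$,
$$|(\mathbb E_N-\mathbb E)F^aF'^a|\le\vartheta_N[F]_\sigma[F']_\sigma.\tag{9}$$
Consequently, the norm $\mathcal N(F)=(\mathbb E_N|F^a|^2+\gamma\|F\|_s^2)^{1/2}$ satisfies
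$$\mathcal N(F)\ge c[F]_s\ge c'[F]_\sigma.\tag{10}$$

**Ridge fits.** For continuous $F$, the ridge fit $W$ to the targets $F^a$ satisfies
$$\mathbb E_N[(W-F)^a\Phi^a]+\gamma\langle W,\Phi\rangle_s=0\qquad(\Phi\in(H^s)^{1+m}).\tag{11}$$
For any $F'\in(H^s)^{1+m}$, the choice $\Phi=W-F'$ gives
$$\mathcal N(W-F')^2\le\mathbb E_N|(F-F')^a|^2+\gamma\|F'\|_s^2.\tag{12}$$

**Part (a).** For $F=F'=(0,\mathcal Bh)$, the fit is $(Eh,JEh)$. By (10) and (12),
$$\|JEh-\mathcal Bh\|_{\sigma,\Omega}\le C\ell\|h\|_{s+1}.\tag{13}$$

Next let $F=(g,0)$ with $\|g\|_\sigma\le1$, whose fit is $W=(Sg,JSg)$. Let $F'$ be the truncation of $F$ to frequencies $|\xi|\le1/\ell$. Then $[F-F']_\sigma+\gamma^{1/2}\|F'\|_s\le C\ell^\sigma$. Equations (9), (10) and (12) give $[W-F]_\sigma\le C\ell^\sigma$.

Now insert $\Phi=(0,JSg)$ in (11):
$$\mathcal N(\Phi)^2=-\mathbb E_N\big[(Sg-g)\,a\cdot JSg\big]\le C\vartheta_N\ell^\sigma\mathcal N(\Phi).$$
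The inequality follows from (9) and (10), because the corresponding population average vanishes for centered actions. Since $\mathcal N(\Phi)\ge\ell^s\|JSg\|_s$, we obtain
$$\|JSg\|_s\le C(\vartheta_N/\ell)\|g\|_{s-1}.\tag{14}$$

As $\widehat B=JS\mathcal A+JE$, equations (13) and (14) bound $\widehat B-\mathcal B$. By (6),
$$\langle g,Eh\rangle_s=(Sg,Eh)_N=\langle JSg,\mathcal Bh\rangle_s,$$
so (14) also bounds $\|Eh\|_{s+1}$ by duality. This proves (a) with $\varepsilon_N=C(\ell+\vartheta_N/\ell)$.

**Part (b).** Let $\Pi_N\phi$ minimize $\|\psi-\phi\|_{s+1}^2+q_N(\psi,\psi)$ over $\psi\in\mathcal X_N$. The minimizer is linear in $\phi$, and the square root of the minimum is a seminorm bounded by $\|\phi\|_{s+1}$. It therefore suffices to prove convergence on a countable dense subset of $\mathcal X_{\rm sm}$.

For $\phi=\Lambda^{-2s}w$, take $\psi$ with coefficients $w(x_i)/(Np(x_i))$. The strong law of large numbers in $H^{s+1}$ gives $\psi\to\phi$ and $J\psi\to0$. The remaining term is $N\gamma|\boldsymbol\psi|^2=O(\gamma)$.

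**Part (c).** For $\|h\|_s\le1$, let $F=(\mathcal Ah,\mathcal Bh)$, whose fit is $(\widehat Ah,\widehat Bh)$. Its truncation $F'$ at frequency $1/\ell$ satisfies $\|F-F'\|_{L^\infty}+\gamma^{1/2}\|F'\|_s\le C\ell^{\nu-2}$. Apply (10) and (12). ∎

*Proof of Lemma IV.3.* Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The mean value theorem and Peetre's inequality give
$$|\langle\xi/\kappa\rangle^s-\langle\xi'/\kappa\rangle^s|\le C\kappa^{-1}\langle\xi-\xi'\rangle^s\langle\xi'/\kappa\rangle^{s-1}.$$
For $b\in C_c^\infty$, Young's convolution inequality then yields
$$\|[\Lambda^s,b]u\|_0\le C\kappa^{-1}\|u\|_{s-1}.$$
In particular, multiplication by $b$ is bounded on $H^s$.

Write $\mathcal A=\nabla\cdot Q\nabla+(f-\operatorname{div}Q)\cdot\nabla$ and integrate by parts. Since $\kappa^{-1}\|\nabla h\|_{s-1}\le\|h\|_s$,
$$\operatorname{Re}\langle\mathcal Ah,h\rangle_s\le-\epsilon_0\|\nabla h\|_s^2+C\|h\|_s\|\nabla h\|_s\le-\tfrac{\epsilon_0}2\|\nabla h\|_s^2+C\|h\|_s^2.\tag{15}$$
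All constants so far are uniform for $\kappa$ bounded away from zero.

For fixed $\kappa$, use $\|h\|_{s+1}^2=\|h\|_s^2+\kappa^{-2}\|\nabla h\|_s^2$. By (3), the policy term in (7) is at most $CP\|\phi\|_s\|\phi\|_{s+1}$, and Young's inequality gives (7).

By (6) and Lemma IV.2(a), the left sides of (7) and (8) differ by at most
$$CP\varepsilon_N\|\phi\|_{s+1}^2+C\|\phi\|_{s+1}|\phi|_N .$$
This gives (8) for large $N$, after adjusting the constants. ∎

### B. CONVERGENCE OF THE SPECTRUM AND THE FLOW

We work on the event of Lemma IV.2. On $\mathcal X_N$ define the Hilbert norms
$$\|\phi\|_+^2=|\phi|_N^2+\|\phi\|_{s+1}^2,\qquad \|\psi\|_-=\sup_{\|\phi\|_+\le1}|(\psi,\phi)_N| .$$

*Proof of Theorem V.2.* **Part (i).** We prove the stronger statement that, for large $N$,
$$\|\phi\|_+\le C_F\|(z-\widehat L_{\boldsymbol\pi})\phi\|_-\qquad(z\in F,\ \phi\in\mathcal X_N).\tag{16}$$
Otherwise, along a subsequence, there are $z_N\in F$ and $V_N\in\mathcal X_N$ with $\|V_N\|_+=1$ and $\|(z_N-\widehat L_{\boldsymbol\pi})V_N\|_-\to0$.

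Set $U_N=V_N-EV_N/z_N$. By (6) and Lemma IV.2(a), $\|U_N\|_+$ is bounded, $\|U_N-V_N\|_{s+1}\to0$, and
$$z_N(U_N,\phi)_N-\langle\mathcal L_{\boldsymbol\pi}U_N,\phi\rangle_s=o(1)\|\phi\|_+\tag{17}$$
uniformly in $\phi\in\mathcal X_N$. Taking $\phi=U_N$ and using (7) gives
$$|z_N|\,|U_N|_N^2\le C,\qquad \alpha|U_N|_N^2+c\|U_N\|_{s+1}^2\le C\|U_N\|_s^2+o(1).\tag{18}$$

We claim that $\|U_N\|_s\to0$ along a further subsequence. If $z_N$ is unbounded, this follows from the first inequality. Otherwise we may assume that $z_N\to z\in F$ and that $U_N\to U$ weakly in $\mathcal X$ and strongly in $\mathcal Y$. Testing (17) with $\Pi_N\phi$, for $\phi\in\mathcal X$, gives $\mathcal L_{\boldsymbol\pi}U=zU$ in $\Omega$. Hence $U=0$, which proves the claim.

The second inequality in (18) now yields $\|U_N\|_+\to0$. Thus $\|V_N\|_{s+1}\to0$, and by (6) also $|V_N|_N\to0$. This contradicts the normalization.

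**Part (ii).** Let $\mathcal L_{\boldsymbol\pi}U=zU$ in $\Omega$, with $0\ne U\in\mathcal X$ and $\operatorname{Re}z>0$. Put $V_N=\Pi_NU+EU/z$. Then $V_N\to U$ in $\mathcal X$, and
$$(z-\widehat L_{\boldsymbol\pi})V_N=z\Pi_NU+E(U-V_N)-S[\mathcal AV_N+\boldsymbol\pi\cdot\widehat BV_N].$$
By (6) and Lemma IV.2, this tends to zero in $\|\cdot\|_-$.

Take any sufficiently small closed disc centered at $z$, so that (16) holds on its boundary. Suppose the disc contained no eigenvalue of $\widehat L_{\boldsymbol\pi}$ for infinitely many $N$. The maximum principle for the resolvent would then extend (16) to the center, contradicting the properties of $V_N$. ∎

*Proof of Theorem V.1.* The map $V\mapsto r+\mathcal D(\mathcal BV,\cdot)$ is Lipschitz from bounded sets of $\mathcal Y$ to $\mathcal X'$. As a map from $C([0,T];\mathcal Y)$ to $L^2(0,T;\mathcal X')$, it has local Lipschitz constant $O(T^{1/2})$. Linear solvability and Banach's fixed-point theorem give a unique maximal solution. It is global if it stays bounded in $\mathcal Y$. Put $M_0=\|r+\mathcal D(0,\cdot)\|_{s,\Omega}$.

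**Finite horizons.** Let $R=2+\max_{t\le T}\|V(t)\|_s$, and consider the convex set
$$\mathcal S_N=\{\phi\in\mathcal X_N:\|\phi\|_s\le R,\ \varepsilon_N\|\phi\|_{s+1}\le1\}.$$
By Lemma IV.2(a), the policies $\widehat{\boldsymbol\pi}[\phi]$, $\phi\in\mathcal S_N$, are bounded in $H^{s-1}(\Omega)$ uniformly in $N$. Hence (8) applies throughout $\mathcal S_N$ with a single constant $\omega$. Let $t_N\le T$ be the largest time up to which $\widehat V$ stays in $\mathcal S_N$.

The velocity $w=\partial_t\widehat V$ solves $\dot w=(\widehat L_{\widehat{\boldsymbol\pi}[\widehat V]}-\rho)w$, and $|w(0)|_N\le M_0$ by (6). Inequality (8) and Grönwall's lemma give
$$\int_0^{t_N}\|w\|_+^2\,dt\le C_T,\qquad\text{hence}\qquad\sup_{t\le t_N}\|\widehat V(t)\|_{s+1}\le C_T.\tag{19}$$

Choose $U\in C^1([0,T];\mathcal X)$ within a small distance $\eta$ of $V$ in $\mathcal W_T$. Its residual $g=\dot U-\mathcal T(U)$ has norm at most $C_T\eta$ in $L^2(0,T;\mathcal X')$. Define
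$$Z(t)=\Pi_NU(t)+\int_0^te^{-\rho(t-t')}EU(t')\,dt' .$$
By Lemma IV.2, $Z\to U$ in $C([0,T];\mathcal X)$, so $Z(t)\in\mathcal S_N$ for large $N$. Moreover,
$$\dot Z-\widehat{\mathcal T}(Z)=\Pi_N(\dot U+\rho U)+E(U-Z)-S[\mathcal AZ+r+\mathcal D(\widehat BZ,\cdot)].$$
By (6) and Lemma IV.2, uniformly in $t$ and $\phi$,
$$(\dot Z-\widehat{\mathcal T}(Z),\phi)_N=\langle g,\phi\rangle_s+o(1)\|\phi\|_+ .$$

Put $e=\widehat V-Z$. Integrating the Jacobian along the segment from $Z$ to $\widehat V$ and applying (8), we obtain on $[0,t_N]$
$$\tfrac12\tfrac{d}{dt}|e|_N^2\le-c\|e\|_{s+1}^2+\omega|e|_N^2+(\|g\|_{s-1,\Omega}+o(1))\|e\|_+ .$$
Also $|e(0)|_N\to\|U(0)\|_s\le C_T\eta$. Young's and Grönwall's inequalities give
$$\limsup_{N\to\infty}\sup_{t\le t_N}\|\widehat V(t)-V(t)\|_s\le C_T\eta .$$
Since $\eta$ is arbitrary, the limit is zero. Together with (19), this makes both constraints defining $\mathcal S_N$ strict at $t_N$ for large $N$. Hence $t_N=T$, proving (i).

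**Infinite horizon.** Choose $\beta\in(0,\rho)$ such that $F=\{\operatorname{Re}z\ge\rho-\beta\}$ misses $\operatorname{sp}_\Omega(\boldsymbol\pi^\infty)$. By (16), the operator $H=\widehat L_{\boldsymbol\pi^\infty}-\rho+\beta$ is Hurwitz for large $N$. Every solution of $\dot y=Hy+h$ with $y(T)=0$ then satisfies
$$\int_T^t\|y\|_+^2\le C_F^2\int_T^t\|h\|_-^2\qquad(t\ge T).\tag{20}$$
To see this, extend $h$ by zero outside $[T,t]$, and apply Plancherel's theorem with (16) on the line $\operatorname{Re}z=\rho-\beta$.

By (3), (6) and Lemma IV.2(a),
$$\|(\widehat L_{\boldsymbol\pi}-\widehat L_{\boldsymbol\pi^\infty})y\|_-\le C\|\boldsymbol\pi-\boldsymbol\pi^\infty\|_{s-1,\Omega}\|y\|_+ .$$
We can thus fix $\eta>0$, independent of $N$, such that for $\boldsymbol\pi=\widehat{\boldsymbol\pi}[\widehat V]$ the right side is at most $\|y\|_+/(2C_F)$ whenever
$$\|\widehat V-V^\infty\|_s\le\eta,\qquad\varepsilon_N\|\widehat V\|_{s+1}\le\eta.\tag{21}$$
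Choose $T$ with $\|V(t)-V^\infty\|_s\le\eta/4$ for all $t\ge T$. Now let $t_N$ be the end of the maximal time interval starting at $T$ on which (21) holds. By (i) and (19), $t_N\to\infty$.

Let $\chi$ be smooth, with $\chi(T)=0$ and $\chi=1$ on $[T+1,\infty)$. Then $y=\chi e^{\beta t}w$ solves $\dot y=Hy+h$ with
$$h=(\widehat L_{\widehat{\boldsymbol\pi}[\widehat V]}-\widehat L_{\boldsymbol\pi^\infty})y+\dot\chi e^{\beta t}w .$$
In (20), the first term is absorbed into the left side. The second is bounded by (19) on $[0,T+1]$, since $\|w\|_-\le\|w\|_+$. Therefore $\int_0^{t_N}e^{2\beta t}\|w\|_+^2\,dt\le C$, and
$$\|\widehat V(t')-\widehat V(t)\|_{s+1}\le Ce^{-\beta t}\qquad(0\le t\le t'<t_N).\tag{22}$$

Taking $t=0$ shows that $\varepsilon_N\|\widehat V\|_{s+1}\to0$ uniformly up to $t_N$. Next fix $T'\ge T$ with $Ce^{-\beta T'}\le\eta/4$. Applying (i) on $[0,T']$ and (22) afterwards gives $\|\widehat V-V^\infty\|_s\le\eta/2+o(1)$ on $[T,t_N)$. Hence $t_N=\infty$ for large $N$.

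By (22), $\widehat V(t)$ converges exponentially to a limit $\widehat V^\star$, which is stationary and bounded in $H^{s+1}$ uniformly in $N$. Combining (i) and (22) with $T'$ arbitrarily large gives uniform convergence over $t\ge0$. In particular $\widehat V^\star\to V^\infty$ in $H^s$. Lemma IV.2(a) then gives convergence of the policies in $H^{s-1}(\Omega)\subset C(\overline\Omega)$. This proves (ii).

**Large discounts.** Consider two solutions of (4), with any initial values, that lie in the ball $\|\cdot\|_s\le R$ up to time $t$. By (7),
$$\|V_1(t)-V_2(t)\|_s\le e^{-(\rho-\omega_R)t}\|V_1(0)-V_2(0)\|_s.\tag{23}$$
Inequality (7) also shows that $\operatorname{sp}_\Omega(\boldsymbol\pi)\subset\{\operatorname{Re}z\le\omega_R\}$ for the policy of any point in this ball.

Let $\rho>\omega_1+M_0$. While $\|V\|_s\le1$,
$$\tfrac12\tfrac d{dt}\|V\|_s^2\le-(\rho-\omega_1)\|V\|_s^2+M_0\|V\|_s .$$
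Hence $\|V(t)\|_s\le M_0/(\rho-\omega_1)<1$ for all $t$. Applying (23) to time shifts shows that $V(t)$ has a limit $V^\infty$ in $\mathcal Y$.

By (23) again, the local solution starting at $V^\infty$ is the limit of $V(t+\cdot)$, so it is constant. Thus $V^\infty\in\mathcal X$ and $\mathcal T(V^\infty)=0$ in $\Omega$. The spectral condition holds because $\rho>\omega_1$. This proves (iii). ∎

### C. THE HIDDEN BOUNDARY

*Proof of Theorem VI.1.* Choose real $\widetilde\Psi\in\mathcal X_{\rm sm}$ close to $\Psi$ in $H^s(\Omega)$, and set $\tilde r=r-\mathcal T(\widetilde\Psi)$. This reward is smooth. As $\widetilde\Psi\to\Psi$, it tends to $r$ in $H^{s-2}(\Omega)\subset C^j(\overline\Omega)$. By construction, $\widetilde\Psi$ is a stationary solution of (4) with reward $\tilde r$.

In case (a), we may assume $\|\widetilde\Psi\|_s=\|\widetilde\Psi\|_{s,\Omega}<R/2$. By (23), the solution starting at zero stays within distance $\|\widetilde\Psi\|_s$ of $\widetilde\Psi$. It therefore remains in the ball of radius $R$ and converges to $\widetilde\Psi$. The spectral condition holds because $\rho>\omega_R$. In case (b), convergence follows from exponential stability of the linear equation. In both cases (4) settles at $\widetilde\Psi$, and Theorem V.1(ii) applies.

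For the last assertion, take $r=0$. Let $\Psi$ be a large multiple of the positive solution of $\mathcal L_{\boldsymbol\pi}u=\rho u$ constructed in the proof of Theorem VI.2. ∎

*Proof of Proposition VI.4.* Absorb $G\boldsymbol\pi$ into $f$, so that $\mathcal L_{\boldsymbol\pi}=\mathcal A$. In this proof the norms and the space $\mathcal X$ depend on $\kappa$, while the constants do not.

**Compactness.** Suppose $\kappa_n\to\infty$, $V_n\in\mathcal X$ and $\|V_n\|_s+\|\nabla V_n\|_s\le C$. A subsequence converges weakly in $H^1(\mathbb R^d)$ to some $V$. For a test function $\varphi$ supported outside $\overline\Omega$,
$$0=\int V_n\Lambda^{2s}\varphi\to\int V\varphi .$$
Thus $V$ vanishes outside $\overline\Omega$, and $V\in H_0^1(\Omega)$.

Take $\chi\in C_c^\infty$ equal to one on $\Omega$. The minimum-norm property and the inequality $(1+y)^s\le1+sy(1+y)^s$, $y\ge0$, give
$$\|V_n\|_s^2\le\|\chi V_n\|_s^2\le\|\chi V_n\|_0^2+s\kappa_n^{-2}\|\nabla(\chi V_n)\|_s^2 .$$
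The last term is $O(\kappa_n^{-2})$. By Rellich's theorem, $V=0$ therefore forces $\|V_n\|_s\to0$.

**A uniform bound.** We claim that, for large $\kappa$, any $V\in\mathcal X$ solving $(z-\mathcal A)V=\beta r$ in $\Omega$, with $\operatorname{Re}z\ge\rho$ and $\beta\in\mathbb C$, satisfies
$$\|V\|_s+\|\nabla V\|_s\le C|\beta|.\tag{24}$$
Otherwise there are such solutions with $\kappa_n\to\infty$, $\|V_n\|_s+\|\nabla V_n\|_s=1$ and $\beta_n\to0$. Pairing the equation with $V_n$ gives
$$z_n\|V_n\|_s^2=\langle\mathcal AV_n,V_n\rangle_s+o(1).$$
By (15), $\|V_n\|_s$ stays away from zero. The right side is bounded, so $z_n$ is bounded. The compactness step then produces a nonzero Dirichlet eigenfunction of $\mathcal A$ whose eigenvalue has real part at least $\rho$. This is impossible by the maximum principle, which proves (24).

With $\beta=0$, (24) excludes eigenvalues in $\{\operatorname{Re}z\ge\rho\}$, so (4) settles. With $z=\rho$ and $\beta=1$, it bounds $V_\kappa^\infty$. Every weak limit point lies in $H_0^1(\Omega)$ and solves $(\rho-\mathcal A)V=r$, so it equals $V_D$. Rellich's theorem gives convergence in $L^2(\Omega)$. ∎
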